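# Typical Gibbs states are (extensively) entangled at arbitrarily high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic localization has been proposed as a classical method for sampling measurements of the quantum $p$-spin Gibbs state in any one product basis. We ask whether the localization can be carried out before the basis is chosen, so that the quantum state itself localizes onto product states. For bounded-degree Hamiltonians this is possible above a constant temperature, where Gibbs states are separable.

We prove that it is impossible for the quantum $p$-spin model, however high the temperature. For every $p\ge2$ and every fixed $0<\beta\le 1/(4\sqrt p)$, with high probability the Gibbs state on $N$ qubits is at trace distance $1-o(1)$ from all separable states. It is equally far from all mixtures of states entangled within blocks of $o(N)$ qubits, and from all mixtures of outputs of circuits with $o(N^2/\log N)$ gates and arbitrary ancillas. For this model, bounds of these orders were known only near the ground state. Our witness uses an exponential tilt to select spins in unusually strong local fields. Strong local fields also produce zeros of the tilted partition function at $|\beta|=O(N^{-1/2})$, which disproves the zero-freeness conjecture of Naghdi and Anschuetz.

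## 1 Introduction

The quantum $p$-spin model is the random Hamiltonian
$$H=s\sum_I J_I\sigma_I,\qquad s^{-2}=3^p\binom{N-1}{p-1},$$
where $\sigma_I$ ranges over the weight-$p$ Pauli strings on $N$ qubits and the $J_I$ are independent standard Gaussians. Its Gibbs state is $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$.

Naghdi and Anschuetz [NA26] propose to sample from $\langle z|\rho_\beta|z\rangle$ by stochastic localization. A random tilt $e^{y\cdot z}$ turns this distribution into a martingale that ends at a point mass. The same procedure applies in any fixed product basis, but each basis has its own process.

*Is there a single process that serves every basis?* By this we mean a martingale of density matrices that starts at $\rho_\beta$ and ends at a product state, which can then be measured in any basis. More generously, the endpoint could be any state with a short classical description.

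At high temperature one might expect such a process to exist. It does for classical spin glasses, and it does for bounded-degree quantum systems by the separability theorem of [BLMT24]. We show that here it does not exist, even approximately and with unlimited computation.

### 1.1 Informal Presentation of Technical Results

#### 1.1.1 No Sudden Death of Entanglement

**Theorem 1** (Informal version of Theorem 3 and Corollary 4). *Fix $p\ge2$ and $0<\beta\le1/(4\sqrt p)$. With high probability, $\rho_\beta$ is at trace distance $1-o(1)$ from every mixture of*

1. *states that factor over blocks of $o(N)$ qubits;*
2. *states from a prescribed family of size $e^{o(N^2)}$;*
3. *outputs of circuits with $o(N^2/\log N)$ gates and any number of ancillas.*

*The weights, blocks and circuits may depend arbitrarily on $H$.*

The endpoint of a martingale averages to its starting point. Hence any localization of $\rho_\beta$ ends in one of these classes with probability $o(1)$. Our range contains every positive $\beta$ in the disk $|\beta|\le0.2256/\sqrt p$ of the zero-freeness theorem of [NA26].

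The following picture motivates the proof. The local field on a spin is roughly Gaussian, so at any temperature a small constant fraction of spins feel a field of size $L\gg1/\beta$. These spins are effectively at zero temperature, and they follow the direction of their field very accurately. In a product state, however, the transverse field carries quantum noise that is independent of the spin. The spin cannot follow this noise.

**Prior work.** High-temperature separability was proved for bounded degree in [BLMT24]. It was extended to bounded $\ell_1$ interaction strength in [PZC26], whose Section 1.4 raises the question for all-to-all Pauli models. Theorem 1 answers it negatively for the quantum $p$-spin model.

The closest lower bounds concern states of nearly extremal energy. Mourrat [Mou26] proves entanglement depth $\Omega(N)$ for $p=2$. Al-Ghattas, Gamarnik and Kiani [AGK26] prove circuit size $\Omega(N^2/\log N)$ and entanglement depth $\Omega(\log N)$ for large $p$. Both use energy as the witness. This cannot work for small $\beta$, where product states attain the thermal energy.

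It is known that strong *external* fields can keep two qubits entangled at high temperature [KH11]; here the system generates the fields itself. Our witness is in the spirit of the inference-variance and spin-squeezing criteria of [Rei89, SM01].

#### 1.1.2 Zeros of the Tilted Partition Function

The sampling guarantee of [NA26] assumes a conjecture, stated in its Section 3.2. The conjecture is that
$$Z_y(\beta)=\operatorname{Tr}\big(e^{\sum_jy_jZ_j}e^{-\beta H}\big)$$
has no zeros in a fixed neighborhood of $\beta=0$, simultaneously for all $y\in\mathbb R^N$.

**Proposition 2** (Informal version of Proposition 15). *The conjecture is false for every $p\ge2$.*

### 1.2 Discussion

These results do not show that sampling in a given basis is hard, and they do not affect the general convergence theorem of [NA26]. They show that a sampler cannot work by decomposing $\rho_\beta$ into simple states, and that its analysis cannot use a constant zero-free disk common to all tilts.

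For $p=2$ the family size in Theorem 1 is optimal up to a logarithm in the exponent. Indeed, rounding the couplings gives $e^{O(N^2\log N)}$ Gibbs states, one of which is close to $\rho_\beta$ with high probability.

Our constants are not optimized and become very small as $\beta\to0$. The upper bound on $\beta$ is used only for the cluster expansion in Section 3.1. We expect Theorem 1 to hold at all lower temperatures too, but we do not prove this.

## 2 A tilted entanglement witness

Throughout, $c,C$ are positive constants independent of $N$, and "w.h.p." means with probability tending to one as $N\to\infty$. We write $\operatorname{tr}$ for the normalized trace, $\varphi(A)=\operatorname{Tr}(\varphi A)$, and $|A|^2=A^\dagger A$.

**Theorem 3** (Extensive entanglement at high temperature). *Fix $p\ge2$, $0<\beta\le1/(4\sqrt p)$ and $\epsilon>0$. There is $c>0$ with the following property. Let $\mathcal F_N$ be any deterministic family of at most $e^{cN^2}$ density matrices. Then w.h.p. there is an operator $0\preceq P\preceq1$ such that $\rho_\beta(P)\ge1-\epsilon$, while $\varphi(P)\le\epsilon$ whenever*

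(a) *$\varphi$ is a tensor product over some partition into blocks of at most $cN$ qubits, or*

(b) *$\varphi\in\mathcal F_N$.*

*In particular, $\frac12\|\rho_\beta-\varphi\|_1\ge1-2\epsilon$ for every mixture $\varphi$ of such states.*

**Corollary 4.** *For some $c'>0$, w.h.p. $\rho_\beta$ is at trace distance at least $1-3\epsilon$ from every mixture of outputs of circuits with at most $c'N^2/\log N$ one- and two-qubit gates. The circuits start from $|0\cdots0\rangle$ and may discard any number of ancillas.*

*Proof.* With $m$ gates, at most $N+2m$ qubits matter. Discretizing each gate to accuracy $\epsilon/m$ gives an $\epsilon$-net of the outputs of size at most $\big((N+2m)^2(Cm/\epsilon)^{16}\big)^m$. For small $c'$ this is at most $e^{cN^2}$, so we may take the net as $\mathcal F_N$. ∎

### 2.1 Construction

Let $\kappa\in(0,1/64]$ and $q_0$ be the constants of Lemma 14 below, which depend only on $p$. Choose $\alpha\in(0,1/2]$ so that
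$$\gamma:=(1-\alpha)^{p-1}\ge1-\kappa .$$
Call $S=\{1,\dots,\lfloor\alpha N\rfloor\}$ the test sites and $V=[N]\setminus S$ the bath. Let $\mathcal K$ be the set of weight-$(p-1)$ Pauli strings on $V$, and put
$$h(g)=s\sum_{K\in\mathcal K}g_K\sigma_K\qquad(g\in\mathbb R^{\mathcal K}).$$
Note that $s^2|\mathcal K|\le1$.

For $i\in S$, let $J_i^a\in\mathbb R^{\mathcal K}$ list the couplings of the strings $\sigma_i^a\sigma_K$, and set $h_i^a=h(J_i^a)$. Let $d_i$ be the part of $h_i^Z$ consisting of all-$Z$ strings.

**Definition 5** (Witness). Given $\lambda>0$ and an integer $q\ge q_0$, set
$$L=2\lambda\gamma3^{-p},\qquad f(x)=\big(1+\sin(\lambda x/q)\big)^q,\qquad u(x)=-\mathrm iq\,(e^{\mathrm ix/q}-1).$$
For $i\in S$ define
$$T_i=2L\,|1\rangle\langle0|_i+\big(u(h_i^X)-\mathrm i\,u(h_i^Y)\big)|1\rangle\langle1|_i,$$
$$W_i=B^{-1}f(d_i)\big(T_i^\dagger T_i-\kappa|1\rangle\langle1|_i\big)f(d_i).$$
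The constant $B=4^q((2L+4q)^2+1)$ ensures $\|W_i\|\le1$.

The functions $f$ and $u$ are bounded substitutes for $e^{\lambda x}$ and $x$. Thus $f(d_i)^2$ acts as the tilt $e^{2\lambda d_i}$, which for $p=2$ has exactly the form $e^{y\cdot z}$. It selects a field near $(h^X,h^Y,L)$, and $T_i$ nearly annihilates the ground state of a spin in that field.

The operator $W_i$ involves only couplings whose support meets $S$ exactly in $\{i\}$. The $W_i$ are therefore independent random matrices.

To amplify the witness, fix $\theta\in(0,1]$ and an integer $k$. Let $\mathcal D$ be a fixed collection of $\lfloor|S|/k\rfloor$ disjoint cells $D=\{i_1,\dots,i_k\}\subset S$, and define
$$Q_D=\big|(1-\theta W_{i_k})\cdots(1-\theta W_{i_1})\big|^2,\qquad 0\preceq Q_D\preceq4^k .$$

### 2.2 Proof of Theorem 3

For an operator $A$ that may depend on the couplings, define the annealed expectation
$$\langle A\rangle=\frac{\mathbb E\operatorname{tr}(Ae^{-\beta H})}{\mathbb E\operatorname{tr}e^{-\beta H}}.$$
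Sections 3 and 4 prove the next two propositions.

**Proposition 6** (Gibbs state). *Let $0<\beta\le1/(4\sqrt p)$.*

1. *There are $\lambda$, $q\ge q_0$ and i.i.d. random variables $\omega_1,\omega_2,\ldots\in[-1,1]$ of mean $-w<0$ such that $\langle F(W_1,\dots,W_m)\rangle\to\mathbb EF(\omega_1,\dots,\omega_m)$ for every noncommutative polynomial $F$.*
2. *If $A_N\succeq0$ and $\langle A_N\rangle\to0$, then $\rho_\beta(A_N)\to0$ in probability.*

**Proposition 7** (Simple states). *Fix $\lambda$, $q\ge q_0$, $\theta$ and $k$. There is $c>0$ such that w.h.p. every $\varphi$ of type (a) or (b) satisfies*
$$\frac1{|\mathcal D|}\sum_{D}\varphi(Q_D)\le e^{\theta^2k}+1 .$$

*Proof of Theorem 3.* Take $\lambda,q$ from Proposition 6, let $\theta=w/4$, and set
$$P=\frac1{|\mathcal D|}\sum_D\min\{1,e^{-2\theta^2k}Q_D\}.$$
By Proposition 7, the states of types (a) and (b) satisfy $\varphi(P)\le2e^{-\theta^2k}$.

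Let $a_k=\mathbb E\min\{1,e^{-2\theta^2k}\prod_{l\le k}(1-\theta\omega_l)^2\}$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\mathbb E\log(1-\theta\omega_1)^2\ge2\theta w-2\theta^2=6\theta^2.$$
The law of large numbers gives $a_k\to1$ as $k\to\infty$.

For fixed $k$, approximate the minimum uniformly by polynomials on $[0,4^k]$. Proposition 6(1), applied to one and to two cells, and the symmetry among cells give $\langle(P-a_k)^2\rangle\to0$. Hence $\rho_\beta(P)\to a_k$ in probability by Proposition 6(2). It remains to choose $k$ large. ∎

Besides Wick's formula and Gaussian concentration for Lipschitz functions, we use two standard inequalities.

- **Gaussian isoperimetry.** If $g$ is a standard Gaussian vector, $x,t\ge0$, and $\mathbb P(g\in\mathcal A)\ge e^{-x^2/2}$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>x+t)\le e^{-t^2/2}$.
- **Matrix Chernoff bound** [AW02]. For independent Hermitian $d\times d$ matrices $A_l$ and $t>0$, we have $\mathbb P(\lambda_{\max}(\sum_lA_l)\ge x)\le d\,e^{-tx}\prod_l\|\mathbb Ee^{tA_l}\|$.

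## 3 The witness is negative in the Gibbs state

We show that each test site behaves as a single spin in a Gaussian field depending on imaginary time. This description goes back to Bray and Moore [BM80]; see [SZ26] for a rigorous cavity method for the SYK model. We derive it from a variant of the Wick-pair expansion of [Zlo26, NA26].

### 3.1 Cluster expansion

Let $H_\Lambda$ consist of the terms supported in $\Lambda\subset[N]$, and write $\Xi_{|\Lambda|}=\mathbb E\operatorname{tr}e^{-\beta H_\Lambda}$. For $0\le\tau_1\le\dots\le\tau_m\le\beta$, define the time-ordered product
$$\mathcal T\Big[e^{-\beta H_\Lambda}\prod_lA_l(\tau_l)\Big]=e^{-\tau_1H_\Lambda}A_1e^{-(\tau_2-\tau_1)H_\Lambda}\cdots A_me^{-(\beta-\tau_m)H_\Lambda}.$$
For unitary $A_l$, Hölder's inequality bounds the modulus of its normalized trace by $\operatorname{tr}e^{-\beta H_\Lambda}$.

If $\Lambda'\subset\Lambda$, then $H_{\Lambda'}$ is an average of unitary conjugates of $H_\Lambda$. By convexity,
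$$\operatorname{tr}e^{-\beta H_{\Lambda'}}\le\operatorname{tr}e^{-\beta H_\Lambda}.\tag{1}$$

A *chord* is a triple $(I,t,t')$ with $I$ supported in $\Lambda$ and $0<t<t'<\beta$. Give chords the measure $\mu=s^2\,dt\,dt'$, with counting measure on $I$. For deterministic $A_l$, expanding the exponentials and applying Wick's formula gives
$$\mathbb E\operatorname{tr}\mathcal T\Big[e^{-\beta H_\Lambda}\prod_lA_l(\tau_l)\Big]=\sum_{n\ge0}\frac1{n!}\int d\mu^{\otimes n}\operatorname{tr}\mathcal T\Big[\prod_{\text{chords}}\sigma_I(t)\sigma_I(t')\prod_lA_l(\tau_l)\Big].$$

Suppose the $A_l$ are Pauli strings on a set $U$ of $m$ sites. The *cluster* consists of the chords connected to $U$ through overlapping supports. The trace factors over disjoint sets of sites. So if $U$ and the cluster together cover $m'$ sites, summing over all other chords gives $\Xi_{|\Lambda|-m'}$. The cluster's own trace has modulus at most one.

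Explore the cluster one site at a time, starting from $U$ and revealing all new chords through the current site. The chords through a site have total mass at most $b=\beta^2/2$, so revealing $n_j$ chords at step $j$ has mass at most $b^{n_j}/n_j!$. A cluster with $n$ chords takes at most $m+n(p-1)$ steps. By the multinomial theorem, these clusters have total mass at most
$$\frac{b^n(m+n(p-1))^n}{n!}\le e^{m/p}(epb)^n.\tag{2}$$

Call a cluster a *forest* if each revealed chord brings $p-1$ new sites. Requiring some chord to meet a second previously discovered site multiplies (2) by at most $np(m+np)/(N-1)$. Therefore, for fixed $m$ and $epb<1$,
$$\text{the clusters that are not forests have total mass }O(1/N).\tag{3}$$

**Lemma 8** (Factorization). *There is a continuous symmetric function $G_1:[0,\beta]^2\to[4/5,1]$ with $G_1(0,0)=G_1(0,\beta)=1$ and the following property. If $N-|\Lambda|$ is fixed and $j_1,\dots,j_m\in\Lambda$ are distinct, then*
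$$\Xi_{|\Lambda|}^{-1}\,\mathbb E\operatorname{tr}\mathcal T\Big[e^{-\beta H_\Lambda}\prod_{l=1}^m\sigma_{j_l}^{a_l}(\tau_l)\sigma_{j_l}^{a_l}(\tau_l')\Big]\longrightarrow\prod_{l=1}^mG_1(\tau_l,\tau_l').$$

*Proof.* First take $m=1$. The integral of the trace over forests with $n$ chords is $s^{2n}\binom{|\Lambda|-1}{n(p-1)}$ times a quantity independent of $N$. It therefore has a limit $c_n(\tau,\tau')$.

This limit is continuous, because the integrand depends on the times only through their order. By symmetry it does not depend on the Pauli label. We have $c_0=1$, and $c_n(0,0)=c_n(0,\beta)$ is the value without insertions.

For $n\ge1$ the root must receive a chord. This restricts the multinomial sum in (2) to a fraction at most $n/(1+n(p-1))$. Since $(1+n(p-1))^n/n!\le(ep)^n$,
$$|c_n|\le\frac{\varrho^n}{p-1},\qquad\varrho:=\frac{ep\beta^2}2<0.085 .$$

By (1), the ratios $\Xi_{N-l-1}/\Xi_{N-l}$ lie in $(0,1]$. Let $(x_l)_{l\ge0}$ be a subsequential limit of them. Expanding around one site without insertions, and using (3), gives
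$$\frac1{x_l}=1+\sum_{n\ge1}c_n(0,0)\,x_{l+1}\cdots x_{l+n(p-1)}.$$
Two solutions with entries in $(0,1]$ satisfy
$$\|x-x'\|_\infty\le\sum_{n\ge1}n\varrho^n\,\|x-x'\|_\infty\le0.11\,\|x-x'\|_\infty.$$
So the solution is unique. Its shift is also a solution, so it is a constant $x_*$, and all the ratios converge to $x_*$.

Define
$$G_1(\tau,\tau')=\sum_{n\ge0}c_n(\tau,\tau')\,x_*^{1+n(p-1)}.$$
This gives the limit for $m=1$. It also gives $G_1(0,0)=G_1(0,\beta)=1$ and $|G_1-1|\le2\varrho/(1-\varrho)<1/5$. The quantity before the limit is real and at most one, so $G_1$ is as well.

For general $m$, the trace of a forest factors over its $m$ trees. The number of ways to choose their sites factors asymptotically, and so does the power of $x_*$. The claim follows by (1)–(3) and dominated convergence. ∎

**Lemma 9** (From annealed to quenched). *Let $\mathcal Z=\operatorname{tr}e^{-\beta H}$. The random variables $\mathbb E\mathcal Z/\mathcal Z$ are tight.*

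*Proof.* Let $H^1,H^2$ be copies of $H$ whose couplings have correlation $t\in[0,1]$, and let $\Xi(t)=\mathbb E\mathcal Z^1\mathcal Z^2$. Gaussian integration by parts gives
$$\Xi'(t)=\mathbb E\,\nabla\mathcal Z^1\cdot\nabla\mathcal Z^2=\beta^2s^2\sum_I\mathbb E\big[\operatorname{tr}(\sigma_Ie^{-\beta H^1})\operatorname{tr}(\sigma_Ie^{-\beta H^2})\big].$$

Expand each summand around $U=\operatorname{supp}I$. A chord now either stays in one replica or crosses between the two. The mass through a site is at most $b=2\beta^2$, so $epb\le e/8<1$.

Every forest contributes zero. If it has crossing chords, take a new site of the last one revealed; otherwise take any site of $U$. In the first replica, all but one of the Paulis at that site cancel in pairs, up to sign, so the trace vanishes.

By (1) and (3), each summand is at most $C\,\Xi(t)/N$. Since $s^2\sum_I1=N/p$, we get $\Xi'\le C\,\Xi$. Consequently
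$$\mathbb E\mathcal Z^2+\mathbb E\|\nabla\mathcal Z\|^2\le C(\mathbb E\mathcal Z)^2.$$

We finish with an argument of Talagrand [Tal03]. By the Paley–Zygmund and Markov inequalities, the set
$$\mathcal A=\{J:\mathcal Z\ge\tfrac12\mathbb E\mathcal Z,\ \|\nabla\log\mathcal Z\|\le C'\}$$
has probability bounded below when $C'$ is large. Convexity of $\log\mathcal Z$ gives
$$\log\mathcal Z(J)\ge\log(\tfrac12\mathbb E\mathcal Z)-C'\operatorname{dist}(J,\mathcal A).$$
The distance is tight by isoperimetry. ∎

Proposition 6(2) follows from Markov's inequality and the identity
$$\rho_\beta(A)=\frac{\mathbb E\mathcal Z}{\mathcal Z}\cdot\frac{\operatorname{tr}(Ae^{-\beta H})}{\mathbb E\mathcal Z}.$$

### 3.2 Reduction to a single spin

Put $G=G_1^{p-1}$. Introduce commuting variables $\eta^a(\tau)$ for $a\in\{X,Y,Z\}$, together with $h^X,h^Y,d$. Let $\mathsf E$ be the functional given by Wick's formula, with the following nonzero covariances:
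$$\mathsf E\,\eta^a(\tau)\eta^a(\tau')=\tfrac13G(\tau,\tau'),$$
$$\mathsf E\,(h^a)^2=\tfrac\gamma3,\qquad\mathsf E\,h^a\eta^a(\tau)=\tfrac\gamma3G(0,\tau)\qquad(a=X,Y),$$
$$\mathsf E\,d^2=\gamma3^{-p},\qquad\mathsf E\,d\,\eta^Z(\tau)=\gamma3^{-p}G(0,\tau).$$
For a $2\times2$ matrix function $A$ of $(h^X,h^Y,d)$, set
$$\mathcal U=\mathcal T\exp\Big(-\int_0^\beta\sigma\cdot\eta(\tau)\,d\tau\Big),\qquad\ell(A)=\frac{\mathsf E\operatorname{tr}(A\,\mathcal U)}{\mathsf E\operatorname{tr}\mathcal U}.$$
These expressions are evaluated termwise as power series. Let $W$ be the witness of Definition 5 written in the commuting variables.

**Lemma 10.** *If a word in $W_1,\dots,W_m$ contains $W_i$ exactly $r_i$ times, its annealed expectation converges to $\prod_i\ell(W^{r_i})$. Moreover, $\mathsf E\operatorname{tr}\mathcal U\ge1$.*

*Proof.* Let $\Lambda=[N]\setminus[m]$. First let $A$ be a word in the Paulis of sites $1,\dots,m$ and in $r$ factors taken from the fields $h_i^X,h_i^Y,d_i$ with $i\le m$. Expand $\mathbb E\operatorname{tr}(Ae^{-\beta H})$ in a Dyson series in $H-H_\Lambda$. Apply Wick's formula to the couplings that meet $[m]$, which are independent of $H_\Lambda$.

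These couplings have total variance at most $m$ in $H$. By Hölder's inequality, the term of order $n$ is at most
$$\Xi_{N-m}\frac{\beta^n}{n!}\,\mathbb E|\sqrt m\,\xi|^{n+r},\qquad\xi\sim\mathcal N(0,1).\tag{4}$$
The Taylor coefficients of $f$ and $u$ are bounded in modulus by those of $e^{\lambda x}$ and $e^x$, uniformly in $q$. So (4) is summable over the Dyson and Taylor series, and we may take limits term by term.

Fix a Wick pairing. All but $O(1/N)$ of its weight comes from strings that meet $[m]$ in one site each and are pairwise disjoint in $\Lambda$. By Lemma 8, each pair of such strings at times $\tau,\tau'$ contributes $G(\tau,\tau')$. The fields in $A$ sit at time zero.

The total variance of the strings containing $\sigma_i^a$ is $1/3$. For those appearing in $h_i^a$ it tends to $\gamma/3$, and for those in $d_i$ it tends to $\gamma3^{-p}$. We thus obtain the covariances of $\mathsf E$, with no pairings between different test sites.

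Taking $A=1$ gives $\Xi_N/\Xi_{N-m}\to(\mathsf E\operatorname{tr}\mathcal U)^m$. Dividing proves the first claim, and (1) with $m=1$ proves the second. ∎

### 3.3 A spin in a strong field

**Lemma 11.** *For large $\lambda$, and then large $q$, we have $\ell(W)<0$.*

*Proof.* Write $h^\pm=h^X\pm\mathrm ih^Y$, and define $\eta^\pm$ likewise. Let $T$ be the row vector $(2L,h^-)$. By the domination in the previous proof, as $q\to\infty$,
$$B\,\mathsf E\operatorname{Tr}(W\mathcal U)\longrightarrow\mathsf E\,e^{2\lambda d}\big(T\mathcal UT^\dagger-\kappa\,\mathcal U_{11}\big).\tag{5}$$
Up to a positive constant, the factor $e^{2\lambda d}$ simply shifts $\eta^Z(\tau)$ by $2\lambda\,\mathsf E\,d\eta^Z(\tau)=LG(0,\tau)$. Let $\mathcal U'$ be $\mathcal U$ after this shift, and let $x=L\int_0^\beta G(0,\tau)\,d\tau$.

Expand $\mathcal U'$ in powers of $\eta$. Each term describes a path $[0,\beta]\to\{0,1\}$, weighted as follows:

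- A jump from $0$ to $1$ gives $-\eta^-$, and a jump from $1$ to $0$ gives $-\eta^+$.
- A diagonal insertion gives $\eta^Z$ in state $1$ and $-\eta^Z$ in state $0$.
- The shift gives $e^x\exp\big(-2L\int_{\{\text{path}=0\}}G(0,\tau)\,d\tau\big)$.

Now let $L\to\infty$ in $e^{-x}T\mathcal U'T^\dagger$. Paths that never leave $0$ carry the factor $4L^2e^{-2x}\to0$.

For any other path starting at $0$, the factor $2L$ from $T$ gives its first jump time $t$ the weight
$$2L\exp\Big(-2L\int_0^tG(0,\tau)\,d\tau\Big)dt.$$
Since $G$ is continuous and bounded below, with $G(0,0)=1$, this weight has bounded mass and converges to a unit mass at $t=0$. In the same way, the last jump of a path ending at $0$ converges to a unit mass at $\beta$.

Terms with an interior interval in state $0$ vanish by dominated convergence. So do terms with a diagonal insertion during an initial or final interval in state $0$. After applying $\mathsf E$, the terms of order $n$ are bounded by $C^{n+1}(n+1)!!/n!$ uniformly in $L$, which is summable. Therefore
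$$e^{-x}\,\mathsf E\,T\mathcal U'T^\dagger\longrightarrow\mathsf E\Big[\big(h^--\eta^-(0)\big)\,e^{\int\eta^Z}\big(h^+-\eta^+(\beta)\big)\Big]=\tfrac23(1-\gamma)\,e^{\frac16\iint G},$$
$$e^{-x}\,\mathsf E\,\mathcal U'_{11}\longrightarrow\mathsf E\,e^{\int\eta^Z}=e^{\frac16\iint G}.$$
We chose $\gamma$ so that $\frac23(1-\gamma)<\kappa$. Hence the limit in (5) is negative for large $\lambda$. ∎

The spectral measures of $W_1$ under $\langle\cdot\rangle$ are supported in $[-1,1]$, and their moments converge by Lemma 10. Let $\omega_1$ have the limiting law. Lemmas 10 and 11 then give Proposition 6(1).

## 4 Simple states fail the test

We now prove Proposition 7. Temperature plays no role in this section.

### 4.1 Products of blocks

There are too many block-product states for a union bound. Instead we use the symmetry behind the product test [HM13]: two copies of such a state are invariant under swapping any block.

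Let $M$ be a large constant. Blocks of size at most $N/M$ can be merged greedily into $M$ blocks, possibly empty, of size at most $2N/M$. There are at most $M^N$ such partitions. Fix one.

Take two copies of the system, labelled $\pm1$. For $\pi\in\{\pm1\}^M$, let $A^\pi$ be the operator $A$ acting on copy $\pi_b$ of each block $b$. Let $\widehat Q_D$ be the average of $Q_D^\pi$ over uniform $\pi$. If $\varphi$ is a product over the partition, then
$$\varphi(Q_D)=\varphi^{\otimes2}(\widehat Q_D).$$
We claim that for large $N$,
$$\big\|\mathbb E\,e^{\sqrt M\widehat Q_D}\big\|\le\exp\big(\sqrt M\,e^{\theta^2k}+C\big),\tag{6}$$
uniformly in the partition and the cell, with $C$ independent of $M$.

**Reduction to commuting fields.** Apply Wick's formula to a word of $r$ fields $h_i^{a,\pi},d_i^\pi$. Its expectation has norm at most $(r-1)!!$. Pairs whose strings overlap contribute $O(1/N)$ in norm, and disjoint pairs commute. So up to $O(1/N)$, the expectation is the Wick sum with operator-valued covariances $\frac13R(\pi,\pi')^{p-1}$ for each $h_i^a$ and $3^{-p}R_Z(\pi,\pi')^{p-1}$ for each $d_i$, where
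$$R(\pi,\pi')=\frac1{3N}\sum_{j\in V}\sum_a\sigma_j^{a,\pi}\sigma_j^{a,\pi'},\qquad R_Z(\pi,\pi')=\frac1N\sum_{j\in V}Z_j^\pi Z_j^{\pi'}.$$

All these operators are diagonal in the product Bell basis of the doubled bath. On one pair of qubits, $\frac13\sum_a\sigma^a\otimes\sigma^a$ has eigenvalues $1/3$ and $-1$. Hence on each basis vector
$$R(\pi,\pi')=\bar R+\sum_be_b\pi_b\pi_b',\qquad0\le\bar R\le\frac{2|V|}{3N},\qquad0\le e_b\le\frac2M,\tag{7}$$
and $\bar R+\sum_be_b=|V|/N$. The kernel $R_Z$ has the same form, with nonnegative coefficients. Both covariances are therefore positive semidefinite.

The operator $e^{\sqrt M\widehat Q_D}$ is a uniformly norm-convergent series of products of spin operators and exponentials of fields. The bound $(r-1)!!$ allows us to expand these exponentials. So up to $o(1)$ in norm, $\mathbb Ee^{\sqrt M\widehat Q_D}$ is block diagonal in the Bell basis. Each block is the same expectation with the fields replaced by real Gaussian processes indexed by $\pi$, independent across sites and field types. It suffices to prove (6) in this commuting model, where $\widehat Q_D$ is a $4^k\times4^k$ matrix.

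**The commuting model.** Write $h_i^{a,\pi}=m_i^a+\zeta_i^{a,\pi}$. Here $m_i^a$ has variance $\frac13\bar R^{p-1}$, and the independent process $\zeta_i^a$ has covariance $\frac13(R^{p-1}-\bar R^{p-1})$. By (7), its variance $\mathsf v$ satisfies $\kappa\le\gamma/9\le\mathsf v\le1$.

Condition on all $m_i^a$ and $d_i^\pi$, and write $\mathbb E_\zeta$ for the remaining expectation. For every real $m$,
$$\operatorname{Var}u(m+\zeta)=q^2(1-e^{-\mathsf v/q^2})\ge\mathsf v/2 .$$
Adding the $X$ and $Y$ contributions gives $\mathbb E_\zeta T^\dagger T\succeq\kappa|1\rangle\langle1|$, so $\mathbb E_\zeta W_i^\pi\succeq0$. Different $i$ now act on different tensor factors and are independent. Consequently
$$\mathbb E_\zeta\widehat Q_D\preceq(1+\theta^2)^k\le e^{\theta^2k}.$$

Next, expand the kernel
$$R^{p-1}-\bar R^{p-1}=(R-\bar R)\sum_{l=0}^{p-2}R^l\bar R^{p-2-l}$$
in Walsh characters of $(\pi_b\pi_b')_b$. By (7), its coefficients are nonnegative and at most $2p/M$. So $\zeta$, as an element of $L^2(\pi)$, is a $\sqrt{2p/M}$-Lipschitz image of a standard Gaussian vector.

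The matrix $W$ is bounded and Lipschitz in $(h^X,h^Y)$, uniformly in $d$. Hence every entry of $\widehat Q_D$ is a $C/\sqrt M$-Lipschitz function of standard Gaussians. Gaussian concentration gives
$$\mathbb E_\zeta\exp\big(\sqrt M\,\|\widehat Q_D-\mathbb E_\zeta\widehat Q_D\|\big)\le e^{C}.$$
This proves (6).

**Conclusion.** The $\widehat Q_D$ are independent matrices of dimension $4^N$. The matrix Chernoff bound and a union bound give
$$\mathbb P\Big(\Big\|\frac1{|\mathcal D|}\sum_D\widehat Q_D\Big\|\ge e^{\theta^2k}+1\text{ for some partition}\Big)\le(4M)^Ne^{-|\mathcal D|(\sqrt M-C)}.$$
Since $|\mathcal D|\ge\alpha N/(2k)$, this tends to zero once $M$ is large enough. Proposition 7 follows for type (a), with $c=1/M$.

### 4.2 States with short descriptions

For type (b), we show that a fixed state makes one witness negative with probability $e^{-\Omega(N)}$. Vectors in this subsection may include an arbitrary finite-dimensional ancilla. Lemmas 12–14 use only $|V|\ge N/2$, so their constants depend only on $p$.

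We measure noncommutativity by the seminorm
$$\Gamma(g)=\Big\|s^2\sum_{K\in\mathcal K}\big|[\sigma_K,h(g)]\big|^2\Big\|^{1/2}.$$
For a unit vector $\chi$ and $t\ge0$, Duhamel's formula and Minkowski's inequality give
$$\Big(s^2\sum_K\big\|[\sigma_K,e^{\mathrm ith(g)}]\chi\big\|^2\Big)^{1/2}\le t\,\Gamma(g).\tag{8}$$

**Lemma 12.** *We have $\Gamma(v)\le C\|v\|/N$ for all $v$. For a standard Gaussian $g$ and a constant $C_1$, we have $\mathbb P(\Gamma(g)>C_1/\sqrt N)\le2^{-N}$.*

*Proof.* Let $A_{KK'}=1$ if $\sigma_K$ and $\sigma_{K'}$ anticommute, and $A_{KK'}=0$ otherwise. The row sums of $A$ are $O(N^{p-2})$, so $s^2\|A\|\le C/N$ and $s^2\|A\|_F\le C/\sqrt N$. We have $\Gamma(g)^2=\|Y\|$, where
$$Y=4s^4\sum_K\Big(\sum_{K'}A_{KK'}g_{K'}\sigma_{K'}\Big)^2.$$
The triangle inequality gives the first claim.

Gaussian monomials have nonnegative expectations. Replacing every Pauli by $1$ therefore bounds $\mathbb E\operatorname{tr}Y^N$ from above:
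$$\mathbb E\operatorname{tr}Y^N\le\mathbb E(2s^2\|Ag\|)^{2N}\le\big(Cs^2(\|A\|_F+\sqrt N\|A\|)\big)^{2N}\le(C'/N)^N.$$
Now use $\|Y\|^N\le2^N\operatorname{tr}Y^N$ and Markov's inequality. ∎

The next lemma is an uncertainty principle: in every state, the field fluctuates in many independent directions.

**Lemma 13.** *There is $c_0\in(0,1]$ such that, for large $N$, every unit vector $\chi$ admits a subspace $\mathcal E\subset\mathbb R^{\mathcal K}$ with*

1. *$\|h(v)\chi\|\le C\|v\|/\sqrt N$ for all $v\in\mathcal E$;*
2. *$\mathbb E\|h(\xi)\chi\|^2\ge c_0$ for a standard Gaussian $\xi$ on $\mathcal E$.*

*Proof.* View the Hilbert space as a real inner product space, and let $r=\lfloor N/32\rfloor$. The squared singular values of $v\mapsto h(v)\chi$ sum to at most one. Let $\mathcal E$ be the orthogonal complement of its top $r$ right singular vectors. This gives the first property. With $\mathcal V$ the span of the top $r$ left singular vectors,
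$$\mathbb E\|h(\xi)\chi\|^2=s^2\sum_K\operatorname{dist}(\sigma_K\chi,\mathcal V)^2.\tag{9}$$

Fix $V_1\subset V$ of size $8r$. We claim that each $j\in V_1$ satisfies at least one of the following, with $l$ ranging over $V_1$:

- $X_j\chi$ is at distance at least $1/3$ from the real span of $\{X_l\chi:l<j\}$;
- $Z_j\chi$ is at distance at least $1/3$ from the real span of $\{Z_l\chi:l>j\}$.

If both fail, there are Hermitian operators $O$ and $O'$, supported before and after $j$ respectively, with $\|(X_j-O)\chi\|<1/3$ and $\|(Z_j-O')\chi\|<1/3$. Put $A=X_j\operatorname{sgn}O$ and $A'=Z_j\operatorname{sgn}O'$, where $\operatorname{sgn}0=1$. Since $X_j$ and $O$ commute,
$$\|(1-A)\chi\|\le2\|(X_j-O)\chi\|<2/3 .$$
Hence $\langle\chi,A\chi\rangle>7/9$, and likewise for $A'$. But $A$ and $A'$ are anticommuting Hermitian unitaries, so $\|A+A'\|=\sqrt2<14/9$. This contradiction proves the claim.

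One of the two alternatives thus holds at $4r$ sites. The corresponding unit vectors have a Gram matrix of trace $4r$ and determinant at least $9^{-4r}$. Its top $2r$ eigenvalues have product at most $2^{2r}$. Its $2r$-th largest eigenvalue is therefore at least $1/162$. It follows that the squared distances of these vectors from any $r$-dimensional subspace sum to at least $r/162$.

The same holds after multiplying the vectors by any weight-$(p-2)$ string on $V\setminus V_1$. There are $\Omega(N^{p-2})$ such strings, and they give distinct terms of (9). Since $s^2=\Theta(N^{1-p})$, the second property follows. ∎

**Lemma 14** (Small-ball estimate). *Let $\kappa=c_0/64$ and $q_0=41/\sqrt{c_0}$. There is $c_1>0$ such that the following holds for large $N$. For every $0<\nu\le1/q_0$, unit vector $\chi$ and vector $\chi'$, a standard Gaussian $g$ satisfies*
$$\mathbb P\Big(\Gamma(g)\le C_1/\sqrt N\ \text{ and }\ \|e^{\mathrm i\nu h(g)}\chi-\chi'\|\le\nu\sqrt\kappa\Big)\le e^{-c_1N}.$$

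*Proof.* Write $U(g)=e^{\mathrm i\nu h(g)}$, and take $\mathcal E$ from Lemma 13. Condition on the component of $g$ orthogonal to $\mathcal E$. Suppose the event, viewed as a subset $\mathcal A$ of this coset of $\mathcal E$, has conditional probability greater than $e^{-c_1N}$. We will show that $U(g)\chi$ is then nearly constant on the coset, and derive a contradiction.

By isoperimetry, with conditional probability $1-o(1)$ we can write $g=a+v$ with $a\in\mathcal A$, $v\in\mathcal E$ and $\|v\|\le2\sqrt{c_1N}$. Duhamel's formula, (8) and Lemma 13 give
$$\|(U(g)-U(a))\chi\|\le\int_0^\nu\|h(v)e^{\mathrm ith(a)}\chi\|\,dt\le\nu\big(\|h(v)\chi\|+\|v\|\Gamma(a)\big)\le C\nu\sqrt{c_1}.$$
Choose $c_1$ so that this is at most $\nu\sqrt\kappa$. For such $g$, Lemma 12 also gives $\Gamma(g)\le1$.

Take conditionally independent copies $g_+,g_-$ of $g$, and write $g_\pm=m\pm\delta$. With probability $1-o(1)$,
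$$\Gamma(m)\le1\qquad\text{and}\qquad\|(U(g_+)-U(g_-))\chi\|\le4\nu\sqrt\kappa=\tfrac12\nu\sqrt{c_0}.\tag{10}$$
The vector $\delta$ is independent of $m$, and $\sqrt2\,\delta$ is a standard Gaussian on $\mathcal E$.

Fix $m$ with $\Gamma(m)\le1$. Applying Duhamel's formula twice gives
$$\begin{aligned}U(m\pm\delta)=U(m)&\pm\mathrm i\int_0^\nu e^{\mathrm i(\nu-t)h(m)}h(\delta)e^{\mathrm ith(m)}\,dt\\&-\iint_{0<t<t'<\nu}e^{\mathrm i(\nu-t')h(m\pm\delta)}h(\delta)e^{\mathrm i(t'-t)h(m)}h(\delta)e^{\mathrm ith(m)}\,dt\,dt'.\end{aligned}$$
Apply this to $\chi$. By (8), moving $h(\delta)$ to the right in the first integral costs at most $\nu^2/2$ in $L^2(\delta)$.

For the second integral, write $h(\delta)=\sum_l\xi_lO_l$ with independent standard Gaussians $\xi_l$ and Hermitian $O_l$. We have $\sum_lO_l^2\preceq1$. For a fixed unitary $U_0$ and unit vector $\psi$, Cauchy–Schwarz bounds each of the three Wick pairings in $\mathbb E\|h(\delta)U_0h(\delta)\psi\|^2$ by one. So the second integral has $L^2(\delta)$ norm at most $\sqrt3\,\nu^2/2$. Altogether,
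$$(U(g_+)-U(g_-))\chi=2\mathrm i\nu\,U(m)h(\delta)\chi+\Delta,\qquad\mathbb E_\delta\|\Delta\|^2\le16\nu^4.$$

The variable $\|h(\delta)\chi\|^2$ is a nonnegative Gaussian quadratic form with mean at least $c_0/2$. By Paley–Zygmund, it is at least $c_0/4$ with probability at least $1/12$. Also $\|\Delta\|\le20\nu^2$ except with probability $1/25$. So with probability at least $1/25$,
$$\|(U(g_+)-U(g_-))\chi\|\ge\nu\sqrt{c_0}-20\nu^2>\tfrac12\nu\sqrt{c_0}.$$
This contradicts (10). ∎

*Proof of Proposition 7 for type (b).* Fix $\varphi\in\mathcal F_N$ and a purification $\psi_0$. In each cell, define $\psi_l=(1-\theta W_{i_l})\psi_{l-1}$, so that $\varphi(Q_D)=\|\psi_k\|^2$. Call the site $i=i_l$ *bad* if
$$\Gamma(J_i^X)\le C_1/\sqrt N\qquad\text{and}\qquad\langle\psi_{l-1},W_i\psi_{l-1}\rangle<0.$$

Reveal the test sites in order. At site $i$, condition on the earlier sites and on $J_i^Y,J_i^Z$. The vector $\phi=|1\rangle\langle1|_if(d_i)\psi_{l-1}$ is then fixed, and
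$$T_if(d_i)\psi_{l-1}=-\mathrm iq\big(e^{\mathrm ih(J_i^X)/q}\phi-\phi'\big)$$
for another fixed vector $\phi'$. A negative witness forces $\phi\ne0$ and
$$\|e^{\mathrm ih(J_i^X)/q}\phi-\phi'\|<q^{-1}\sqrt\kappa\,\|\phi\|.$$
By Lemma 14 with $\nu=1/q$, the site is bad with conditional probability at most $e^{-c_1N}$.

The probability of at least $4^{-k}|\mathcal D|$ bad sites is therefore at most
$$2^N\exp\big(-c_1N\,4^{-k}|\mathcal D|\big)\le e^{-2cN^2}$$
for a small $c>0$ and large $N$. A union bound shows that w.h.p. every $\varphi\in\mathcal F_N$ has fewer bad sites than this. By Lemma 12, w.h.p. we also have $\Gamma(J_i^X)\le C_1/\sqrt N$ for all $i\in S$.

On these events, a site that is not bad satisfies $\|\psi_l\|^2\le(1+\theta^2)\|\psi_{l-1}\|^2$. A cell without bad sites thus has $\varphi(Q_D)\le e^{\theta^2k}$. The other cells form a fraction at most $4^{-k}$, and each has $\varphi(Q_D)\le4^k$. They add at most one to the average. ∎

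## 5 Failure of zero-freeness for the tilted partition function

Section 3 used local fields of large constant size. The largest fields are of order at least $\sqrt N$, and they force zeros near the origin.

**Proposition 15.** *For every $p\ge2$ there is $C$ such that, w.h.p., $Z_y(\beta)=0$ for some $y\in\mathbb R^N$ and some complex $\beta$ with $|\beta|\le C/\sqrt N$.*

*Proof.* Write $a_z(\beta)=\langle z|e^{-\beta H}|z\rangle$ for $z\in\{\pm1\}^N$, so that $Z_y=\sum_ze^{y\cdot z}a_z$. Suppose that every $Z_y$ is zero-free on $|\beta|<r$.

Let $z,z'$ differ only at site $1$, and send $y_j\to z_j\cdot\infty$ for $j\ge2$. By choosing $y_1$, we obtain $a_z$, $a_{z'}$ and every $a_z+ta_{z'}$ with $t>0$ as locally uniform limits of positive multiples of $Z_y$. None of these functions vanishes at $\beta=0$. By Hurwitz's theorem, all are zero-free on the disk.

Thus $a_z/a_{z'}$ omits $(-\infty,0]$ and equals $1$ at the origin. Its principal square root maps the disk into the right half-plane. By Schwarz's lemma, this square root has derivative at most $2/r$ in modulus at the origin. That is,
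$$\big|\langle z|H|z\rangle-\langle z'|H|z'\rangle\big|\le4/r .$$

The left side equals $2\big|s\sum_AJ_A\prod_{j\in A}z_j\big|$. Here $A$ ranges over the $(p-1)$-subsets of $\{2,\dots,N\}$, and $J_A$ is the coupling of $Z_1\prod_{j\in A}Z_j$.

Choose $z_2,z_3,\dots$ in turn so that the terms with $\max A=j$ have a nonnegative sum. Given the earlier steps, this sum is the absolute value of a centered Gaussian of variance $s^2\binom{j-2}{p-2}$. For $j\ge N/2$ the variance is at least $c/N$. The total is therefore $\Omega(\sqrt N)$ w.h.p., which forces $r=O(N^{-1/2})$. ∎
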